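# The Exponential Price of Conservative Exploration under State-wise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies reinforcement learning agents that must stay close to a baseline policy at every moment of learning. Standard conservative constraints compare the agent with the baseline over a run of episodes or at the start of each episode. We require the comparison to hold at every step: whatever has happened so far, the expected remaining reward must be at most $\kappa$ below the baseline's. For tabular episodic Markov decision processes (MDPs) in which the baseline is within $\Delta$ of optimal in every state, we give an algorithm, HazardMix, that meets this constraint with high probability. Its regret is the unconstrained minimax rate plus an additive term of at most $e^{\Delta/\kappa}$ times a polynomial. A lower bound shows that an exponential factor is unavoidable and that, for long horizons, this exponent is exact. We then turn to individual MDPs. A bottleneck quantity determines, up to polynomial factors, how long any conservative agent needs to reach a near-optimal policy on a given MDP. A second algorithm, ProbeMix, attains this time without knowing $\Delta$.

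## 1 Introduction

A learning agent that replaces a working system is usually accepted on one condition: while it learns, it must not do much worse than the system it replaces. *Conservative exploration* formalizes this condition by comparing the agent with a *baseline policy*. The first formulations compared the rewards accumulated over all episodes so far (Wu et al., 2016; Garcelon et al., 2020; Yang et al., 2022). Li et al. (2023) observed that this lets the agent sacrifice whole episodes, and imposed the comparison on each episode. Their algorithms, StepMix and EpsMix, keep the optimal regret rate and pay an additive polynomial term.

An episode-wise guarantee is still an average, taken before the episode begins. Both algorithms meet it through a lottery that, with small probability, commits to a possibly poor course of action. A patient or a robot that loses the lottery has no further protection. Li et al. note this weakness for EpsMix, while StepMix moves the lottery inside the episode. The natural repair is the criterion of classical policy improvement, which compares values in *every* state. This raises the following question.

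> *Can an agent learn at the optimal rate while staying close to the baseline at every step of every episode, and what does this cost?*

**Table 1: Regret in addition to $\sqrt{H^3SAK}$, up to logarithmic factors**

| Reference | Constraint | Additive term |
|---|---|---|
| Yang et al. (2022) | Cumulative | $H^3SA\,\Delta_0/(\kappa(\kappa+\Delta_0))$ |
| Li et al. (2023) | Episode-wise | $H^3S^2A+H^3SA\,\Delta_0(1/\kappa^2+S/\kappa)$ |
| HazardMix (Theorem 4.2) | State-wise | $e^{\Delta/\kappa}H^3SA\,(1+S(\kappa+\Delta))/\kappa$ |
| Lower bound (Theorem 4.3) | State-wise | $e^{\Delta/\kappa}H^3SA/\Delta$, for $2\le\Delta/\kappa\le\sqrt H$ |

*There are $S$ states, $A$ actions, $H$ steps and $K$ episodes. The tolerated loss is $\kappa$. The baseline's suboptimality is $\Delta_0$ at the initial state and at most $\Delta$ in every state.*

The optimal rate survives, but the additive price becomes exponential. Our contributions are as follows.

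- First, we introduce *hazard mixtures*. These policies follow an exploratory policy and abandon it at a rate proportional to the loss being incurred. The resulting algorithm, HazardMix, runs in polynomial time and needs no prior knowledge of the baseline's values.
- Second, we prove that HazardMix satisfies the state-wise constraint and has regret $\tilde O(\sqrt{H^3SAK})$ plus the term in Table 1. The factor $e^{\Delta/\kappa}$ does not multiply $\sqrt K$.
- Next, we prove a lower bound with the same exponent. For long horizons, the price is therefore polynomial exactly when $\Delta/\kappa$ is at most logarithmic.
- Finally, we determine the learning time of every individual MDP, up to polynomial factors and a constant factor in the accuracy.

## 2 Related Works

**Conservative Exploration.** The closest work is Li et al. (2023), whose constraint we strengthen. Episode-wise constraints on a separate cost are studied by Liu et al. (2021), Bura et al. (2022) and Kitamura et al. (2025). Xu et al. (2023) bound the sum of one-step losses against a baseline within each episode. They use ergodicity to assemble an exploratory trajectory from pieces of several episodes. We make no such assumption, so some states may be reachable only through losses far above $\kappa$.

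**Constraints within an Episode.** Step-wise constraints restrict the immediate state or action (Xiong et al., 2023; Zuo et al., 2026), whereas ours restricts the expected remaining reward. Haviv (1996) argued that constraints on expectations should be imposed from every state. In a known MDP, ours is a *participation constraint*, for which Zhang et al. (2022) give efficient planning algorithms. Interrupting exploration with a backup policy appears in Wagener et al. (2021) and Wendl et al. (2026). Exponential costs also arise in incentivized exploration, where they come from the prior (Sellke and Slivkins, 2021).

**Techniques.** Our paired confidence bounds follow Dann et al. (2019), Ménard et al. (2021) and Li et al. (2023). The lower bound places arms like those of Domingues et al. (2021) behind a sequence of losses, and its exponential estimate is of John–Nirenberg (1961) type. The dependence on the depth of these losses resembles Hajek's (1988) theorem on simulated annealing, with $\kappa$ as the temperature. ProbeMix uses the known-state argument of Brafman and Tennenholtz (2002) and multiplicative estimates of frequent transitions, as in Qiao et al. (2022).

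## 3 Problem Formulation

An episodic MDP has $S$ states, $A$ actions, horizon $H$, initial state $s_1$, transition kernels $P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$. The kernels and rewards are unknown, and a reward is observed when its action is played. We call a pair $(h,s)$ with $h\in[H]$ a *node*, and write $P_hf(s,a)=\sum_{s'}P_h(s'|s,a)f(s')$.

Policies may randomize and may use memory within an episode. The value of $\pi$ at $s_1$ is $V_1^\pi$, and the optimal value functions are $V^\star_h$ and $Q^\star_h$. The agent is given a Markov baseline $\pi^b$, whose value functions $V^b_h$ and $Q^b_h$ are unknown.

**Conservative Constraint.** Fix $\kappa\in(0,H]$. Let $\mathcal H_h$ contain everything the agent has observed or drawn in the episode up to its arrival at $s_h$. A policy is *safe* if, almost surely,

$$
\mathbb E_\pi\Big[\sum_{j=h}^H r_j(s_j,a_j)\,\Big|\,\mathcal H_h\Big]\ \ge\ V^b_h(s_h)-\kappa\qquad\text{for all }h\in[H]. \tag{1}
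$$

With $\pi^k$ denoting the policy of episode $k$, the state-wise constraint is

$$
\mathbb P\big[\pi^1,\dots,\pi^K\text{ are all safe}\big]\ge1-\delta. \tag{2}
$$

**Comparison with Previous Conservative Constraints.** The constraint of Li et al. (2023) is the case $h=1$ of (1). The full constraint says that a supervisor who knows the MDP, and may restore the baseline at any step, never gains more than $\kappa$ by doing so. One cannot also condition on $a_h$. That would rule out every untried action that might lose more than $\kappa$, and learning would in general be impossible.

**Learning Objective.** Subject to (2), the agent minimizes $\mathrm{Reg}(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi^k})$. In Section 4 it is given $\Delta\in[0,H]$ such that

$$
V^\star_h(s)-V^b_h(s)\le\Delta\qquad\text{at every node}. \tag{3}
$$

The choice $\Delta=H$ is always valid. Throughout, we set

$$
B=\Big(1+\frac{\Delta}{H\kappa}\Big)^H\le e^{\Delta/\kappa},\qquad \iota=\log\frac{8HSA(K+1)}{\delta},
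$$

and $C$ denotes an absolute constant.

## 4 The HazardMix Algorithm

### 4.1 Challenges

First, useful states may lie behind a *valley*, a sequence of actions that each lose a little against the baseline. If the total loss exceeds $\kappa$, a policy with a fixed loss budget never crosses the valley. A policy that commits to crossing violates (1) once it has committed. The agent must remain ready to turn back at every step.

Second, condition (3) does not bound the total loss along a random trajectory, which may pass through many valleys. The exponent $\Delta/\kappa$ therefore cannot be obtained trajectory by trajectory.

Finally, turning back slows exploration by a factor of up to $B$. A direct analysis would carry this factor into the $\sqrt K$ term.

### 4.2 Algorithm Design

**Definition 4.1 (Hazard Mixture).** Fix $\lambda>0$, a *retreat policy* and a set $\mathcal C$ of nodes. Each node of $\mathcal C$ has a proposed action $\bar a_h(s)$ and a *toll* $c_h(s)\ge0$. The hazard mixture starts the episode *exploring*. While exploring at $(h,s)\in\mathcal C$, it plays $\bar a_h(s)$ and continues to explore with probability

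$$
\rho_h(s)=\frac{\lambda}{\lambda+c_h(s)}.
$$

Otherwise, and at any node outside $\mathcal C$, it runs the retreat policy from the current node to the end of the episode.

If the expected future tolls are at most $\lambda$ at all successors, they are at most $\rho(c+\lambda)=\lambda$ at the current node. For small tolls, the rule acts like an exponentially distributed loss budget, whose expected remainder never changes.

HazardMix uses the parameters

$$
\eta=\frac{\kappa}{2+2\log B},\qquad\lambda=\kappa-\eta,\qquad\theta=\frac{\lambda}{28H(\kappa+\Delta)},\qquad m_0=\frac{4H^2\iota}{\eta^2}.
$$

**Baseline Estimation.** To *hand over* at a node means to follow $\pi^b$ for the rest of the episode. Let $m=m_h(s)$ count the earlier handovers at $(h,s)$, and let $\hat v$ be the mean of the returns collected after them. Set

$$
[\ell_h(s),u_h(s)]=\big[\hat v-H\sqrt{\iota/m},\ \hat v+H\sqrt{\iota/m}\big]\cap[0,H],
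$$

or $[0,H]$ if $m=0$. Let $\mathcal C=\{(h,s):m_h(s)\ge m_0\}$, so that $u_h-\ell_h\le\eta$ on $\mathcal C$.

**Confidence Bounds.** Let $n=n_h(s,a)$ be the visit count and $\hat P_h$ the empirical kernel. Write $\mathrm{sd}$ for standard deviation and $W_h=\overline V_h-\underline V_h$. Starting from $\overline V_{H+1}=\underline V_{H+1}=0$, compute

$$
\begin{aligned}
\beta_h&=\mathrm{sd}_{\hat P_h}(\overline V_{h+1})\sqrt{2\iota/n}+2\theta\hat P_hW_{h+1}+8HS\iota/(\theta n),\\
\overline Q_h&=\min\{H,\ r_h+\hat P_h\overline V_{h+1}+\beta_h\},\\
\underline Q_h&=\max\{0,\ r_h+\hat P_h\underline V_{h+1}-\beta_h\},
\end{aligned}\tag{4}
$$

with $\overline Q_h=H$ and $\underline Q_h=0$ if $n=0$. Then set

$$
\overline V_h=\min\{u_h+\Delta,\ \max_a\overline Q_h\},\qquad
\underline V_h=\begin{cases}\max\{\ell_h,\ \max_a\underline Q_h\}&\text{on }\mathcal C,\\ \ell_h&\text{elsewhere.}\end{cases}\tag{5}
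$$

**Safe Exploration Policy Selection.** The retreat policy hands over if $\underline V_h(s)=\ell_h(s)$, and otherwise plays $\arg\max_a\underline Q_h(s,a)$. The proposed actions and tolls are

$$
\bar a_h(s)=\arg\max_a\overline Q_h(s,a),\qquad c_h(s)=\underline V_h(s)-\underline Q_h(s,\bar a_h(s)).\tag{6}
$$

> **Algorithm 1: HazardMix**
>
> **Input:** $\pi^b,\kappa,\Delta,\delta,K$. For $k=1,\dots,K$:
> 1. Update $\ell,u,\mathcal C$ and $\hat P$.
> 2. Compute (4)–(6) for $h=H,\dots,1$.
> 3. Execute the hazard mixture and record the trajectory.

Each episode takes $O(HS^2A)$ arithmetic operations.

### 4.3 Theoretical Analysis

**Theorem 4.2.** *Assume (3). With probability at least $1-\delta$, (i) every policy executed by HazardMix is safe, and (ii)*

$$
\mathrm{Reg}(K)\le C\iota\sqrt{H^3SAK}+C\iota^3\,B\,\frac{H^3SA}{\kappa}\big(1+S(\kappa+\Delta)\big).
$$

**Theorem 4.3.** *Let $S\ge3$, $A\ge4$, $H\ge3\log_2S$ and $2\kappa\le\Delta\le H/20$. Set $L=\lfloor H/3\rfloor$ and $B'=(1+\Delta/(L\kappa))^L$. There is a finite family of MDPs satisfying (3), with common rewards, baseline and baseline values, for which the following holds. Any algorithm that satisfies (2) with $\delta=1/4$ on the family has, on one of its members,*

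$$
\mathbb E\,\mathrm{Reg}(K)\ge\frac1C\min\Big\{\kappa K,\ \sqrt{H^3SAK}+B'\,\frac{H^3SA}{\Delta}\Big\}.
$$

*Moreover, $B'\ge B^{1/5}$ always, and $B'\ge e^{\Delta/\kappa-3}$ if $\Delta/\kappa\le\sqrt H$.*

**Remark 4.4.** Suppose that $\Delta/\kappa\le\sqrt H$ and that the second entry attains the minimum. Then $\Delta/\kappa=O(\iota)$, so the two theorems agree up to logarithms and a factor $1+S\Delta$ in the additive term. They match in all parameters when $S\Delta\le1$. The extra factor corresponds to the term $H^3S^2A\Delta_0/\kappa$ of Li et al. (2023).

**Remark 4.5.** The input $\Delta$ cannot be replaced by the true gap in the regret bound. The proof of Theorem 4.3 shows that an algorithm which avoids linear regret on the family pays the exponential term on a member whose baseline is already optimal.

The proofs are in Appendices B and C. The main step for the upper bound is a potential argument. Up to estimation error, paying a toll $c$ raises the expected width $W$ by at least $c$, because the proposed action is optimistic. It also divides the probability of continuing by $1+c/\lambda$. A potential of the form $e^{W/\lambda}$ compensates for this factor, and its convexity handles random transitions. Since $W\le\Delta+\eta$ on $\mathcal C$, the potential is $O(B)$ there.

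The regret is then bounded by the estimation errors, each weighted by the potential. A maximal inequality shows that the potential is rarely large in episodes where this bound is small. As a result, $B$ multiplies only lower-order errors, whose sum grows logarithmically in $K$.

## 5 From the Worst Case to Individual MDPs

Many MDPs have no deep valley, and for them $B$ is pessimistic. We now identify the quantity that governs a given MDP. In view of Remark 4.5, we measure the time needed to execute an *$\varepsilon$-optimal* policy, meaning one of value at least $V^\star_1-\varepsilon$.

For any set $\mathcal C$ of nodes, let $\Pi(\mathcal C)$ consist of the policies that follow $\pi^b$ from their first node outside $\mathcal C$ onward. Let $V^\star_{\mathcal C}$ be the best value in $\Pi(\mathcal C)$. Let $p(\mathcal C)$ be the largest probability of leaving $\mathcal C$ among safe policies in $\Pi(\mathcal C)$. Define the *bottleneck time*

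$$
T(\varepsilon)=\max\big\{1/p(\mathcal C):\ V^\star_{\mathcal C}<V_1^\star-\varepsilon\big\},
$$

with $T(\varepsilon)=1$ if no set qualifies. It is the time needed to leave the most confining region that contains no good policy.

**Theorem 5.1.** *Fix an MDP $M$, a baseline and $\varepsilon>0$.*

*(a) Suppose $M$ has two absorbing states, possibly unreachable, with rewards $1$ and $0$, and that $T(2\varepsilon)\ge H/\varepsilon$. Consider any algorithm that satisfies (2) with $\delta=1/4$ on all MDPs with the same states, actions and horizon. With probability at least $1/2$, none of its first $\lfloor T(2\varepsilon)/4\rfloor$ policies on $M$ is $\varepsilon$-optimal.*

*(b) Let $\xi=\min\{\kappa/(6H),\varepsilon/2\}$. With probability at least $1-\delta$, ProbeMix executes only safe policies, and its policy is $2\varepsilon$-optimal in every even episode $k\le K$ with*

$$k\ge C\iota\,H^7S^4A^2\xi^{-3}\,T(\varepsilon).$$

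*(c) For every $\Delta$ satisfying (3), $T(\varepsilon)\le\max\{1,\kappa B/\varepsilon\}$.*

Part (a) applies even to an algorithm designed for $M$. ProbeMix does not use $\Delta$, so by (c) its learning time adapts to the true gap. It alternates between its best known policy and attempts to leave the region it knows. Appendix D gives the design and the proof.

## 6 Conclusions

We studied conservative exploration when the comparison with the baseline must hold at every step. The leading term of the minimax regret is unchanged. The additive price, which is polynomial under cumulative and episode-wise constraints, grows as $e^{\Delta/\kappa}$ for long horizons. On an individual MDP, the learning time is set by the most confining region that the agent must leave.

The factor $1+S\Delta$ between our regret bounds remains open. So does the best exponent for Markov policies, since hazard mixtures use a little memory. We have not optimized the polynomial for ProbeMix or analyzed its running time.

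## Appendix A: Notations

Let $\sigma_h(s,a)$ be the standard deviation of $V^\star_{h+1}$ under $P_h(\cdot|s,a)$, and write $x\vee y=\max\{x,y\}$. For $w\ge0$ define

$$
\Psi_h(w)=\Big(1+\frac{w}{h\lambda}\Big)^h,\qquad\Phi_h(w)=\lambda(\Psi_h(w)-1).
$$

Both functions are convex and increasing in $w$, and nondecreasing in $h$. Also $\Phi_h(w)\ge w$.

The *good event* consists of the following statements, for all $(h,s,a)$ and all $n,m\in[K]$. Here $\hat P$ is the empirical law of the first $n$ transitions from $(h,s,a)$, and $P=P_h(\cdot|s,a)$.

- (G1) $\mathrm{KL}(\hat P\|P)\le2S\iota/n$.
- (G2) $|(\hat P-P)V^\star_{h+1}|\le\sigma_h(s,a)\sqrt{2\iota/n}+H\iota/n$.
- (G3) The mean of the first $m$ handover returns at $(h,s)$ is within $H\sqrt{\iota/m}$ of $V_h^b(s)$.

Each statement concerns an i.i.d. sequence. The method of types gives $\mathbb P[\mathrm{KL}(\hat P\|P)>x]\le(n+1)^Se^{-nx}$ (Cover and Thomas, 2006, Theorem 11.2.1). With the inequalities of Bernstein and Hoeffding, the three failure probabilities are therefore at most $e^{-\iota}$, $2e^{-\iota}$ and $e^{-\iota}$. By a union bound, the good event has probability at least $1-\delta/2$.

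## Appendix B: Analysis of HazardMix

Step one validates the confidence bounds. Step two proves safety and the potential inequality. Step three bounds the regret of one episode, and step four sums over episodes.

In the first three steps we fix an episode whose past data satisfy (G1)–(G3). All expectations in those steps are conditional on these data.

### B.1 Step One: Confidence Bounds

**Lemma B.1.** *For every $h$, we have $0\le\underline V_h\le V^\star_h\le\overline V_h\le H$ and $\underline Q_h\le r_h+P_h\underline V_{h+1}$. Moreover,*

$$
\overline Q_h-\underline Q_h\le(1+7\theta)P_hW_{h+1}+\sigma_h\sqrt{\frac{8\iota}{n_h\vee1}}+\frac{28HS\iota}{\theta(n_h\vee1)}.\tag{7}
$$

*Proof.* We use backward induction on $h$. Fix $(s,a)$ and drop the indices. The claims on $\overline Q$ and $\underline Q$ are immediate if $n=0$, so let $n\ge1$ and $\alpha=2S\iota/n$.

Write $\hat\sigma=\mathrm{sd}_{\hat P}(\overline V)$. Since $0\le\overline V-V^\star\le W\le H$, Lemma E.1 gives $|\sigma-\hat\sigma|\le H\sqrt\alpha+\sqrt{H\hat PW}$. As $2\iota/n\le\alpha$, it follows that

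$$
|\sigma-\hat\sigma|\sqrt{2\iota/n}\le\frac\theta2\hat PW+\frac{3H\alpha}{2\theta}.\tag{8}
$$

For $f\in\{\underline V,\overline V\}$, the function $f-V^\star$ has constant sign and absolute value at most $W$. Lemma E.1 gives

$$|(\hat P-P)(f-V^\star)|\le\theta\hat PW+2H\alpha/\theta.$$

Together with (G2) and (8), this yields $|(\hat P-P)f|\le\beta$. Hence $\underline Q\le r+P\underline V\le Q^\star\le\overline Q$. By (G3) and (3), we also have $\ell\le V^b\le V^\star\le u+\Delta$. The claims on $\underline V_h$ and $\overline V_h$ follow.

Finally, (4) and (8) give

$$
\overline Q-\underline Q\le\hat PW+2\beta\le(1+5\theta)\hat PW+\sigma\sqrt{8\iota/n}+11H\alpha/\theta.
$$

Substituting $\hat PW\le(1+\theta)PW+2H\alpha/\theta$ and using $\theta\le1/28$ proves (7). ∎

### B.2 Step Two: Safety and the Potential Inequality

The next lemma concerns an arbitrary hazard mixture. Let $J_h$ indicate that the agent arrives at step $h$ exploring, so that $J_{h+1}=1$ means it accepts the proposal at step $h$. Let $X$ indicate that it arrives exploring at a node outside $\mathcal C$.

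Write $\mathbb E_{h,s}$ for the expectation when the agent starts exploring at $(h,s)$, and $V^{\mathrm{ex}}_h(s)$ for its value. In this step and the next, $r_h$, $P_h$, $\sigma_h$ and $n_h$ are evaluated at the proposed action.

**Lemma B.2.** *Let $\underline V_{H+1}=0$. Suppose the retreat policy has value at least $\underline V_h(s)$ from every node, and $\underline V_h-c_h\le r_h+P_h\underline V_{h+1}$ on $\mathcal C$. Define $D_h(s)=\mathbb E_{h,s}\sum_{j\ge h}J_{j+1}c_j(s_j)$.*

*(i) We have $0\le D_h\le\lambda$ and $V^{\mathrm{ex}}_h\ge\underline V_h-D_h$.*

*(ii) Let $w_h$ take values in $[0,\bar\Delta]$, with $w_{H+1}=0$, and let $g_h\ge0$. Suppose that*

$$w_h+c_h\le P_hw_{h+1}+g_h\quad\text{on }\mathcal C.\tag{9}$$

*Then, with $\bar B=\Psi_H(\bar\Delta)$,*

$$
D_h(s)+\Phi_h(w_h(s))\le F_h(s):=\mathbb E_{h,s}\Big[\sum_{j\ge h}J_{j+1}\,g_j(s_j)\Psi_j(w_j(s_j))+\lambda\bar BX\Big].
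$$

*Proof.* All claims hold at step $H+1$. They also hold outside $\mathcal C$, where $D_h=0$ and $X=1$. We argue by backward induction at a node of $\mathcal C$.

(i) We have $D_h=\rho(c+PD_{h+1})\le\rho(c+\lambda)=\lambda$. Also,

$$
V^{\mathrm{ex}}_h\ge\rho\,(r+P\underline V_{h+1}-PD_{h+1})+(1-\rho)\underline V_h\ge\underline V_h-D_h.
$$

(ii) For all $w,y\ge0$,

$$
\Big(1+\frac{y-w}{\lambda}\Big)\Psi_h(w)\le\Psi_{h+1}(y).\tag{10}
$$

This is trivial if the first factor is negative. Otherwise it is the AM–GM inequality for $h+1$ factors with sum $h+1+y/\lambda$.

Take $w=w_h(s)$ and $y=Pw_{h+1}$. By (9), (10) and Jensen's inequality,

$$
\lambda\Psi_h(w)=\rho(\lambda+c)\Psi_h(w)\le\rho\big[\lambda P\Psi_{h+1}(w_{h+1})+g\Psi_h(w)\big].
$$

Adding the identity $D_h-\lambda=\rho(PD_{h+1}-\lambda)$ gives

$$
\begin{aligned}
D_h+\Phi_h(w)&\le\rho\big[P\big(D_{h+1}+\Phi_{h+1}(w_{h+1})\big)+g\Psi_h(w)\big]\\
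&\le\rho\big[PF_{h+1}+g\Psi_h(w)\big]=F_h.\qquad∎
\end{aligned}
$$

*Proof of Theorem 4.2(i).* By Lemma B.1 and backward induction, the retreat policy of HazardMix has value at least $\underline V_h(s)$ from every node. The tolls (6) satisfy the hypothesis of Lemma B.2.

If the agent has handed over, or is at a node outside $\mathcal C$, its conditional value is exactly $V^b_h(s_h)$. Otherwise it is exploring or retreating at a node of $\mathcal C$. Its conditional value is then at least

$$\underline V_h-\lambda\ge\ell_h-\lambda\ge V^b_h-\eta-\lambda=V^b_h-\kappa.\qquad∎$$

### B.3 Step Three: The Regret of One Episode

Set $\bar\Delta=\Delta+\eta$. We have $\eta\le\lambda$ and $\kappa/\lambda\le1+1/(1+\log B)$. Bernoulli's inequality therefore gives

$$
\bar B=\Psi_H(\bar\Delta)\le e^{\eta/\lambda}B^{\kappa/\lambda}\le e^2B.\tag{11}
$$

At nodes outside $\mathcal C$, let $z_h(s)=\min\{H,2H\sqrt{\iota/(m_h(s)\vee1)}\}$, which is at least $\eta$ and at least $u_h(s)-\ell_h(s)$. Let $z_h=0$ on $\mathcal C$ and at step $H+1$. Define

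$$
Y=\mathbb E\sum_h\frac{J_{h+1}}{n_h\vee1},\qquad Z=\mathbb E\sum_hJ_hz_h(s_h).
$$

**Lemma B.3.** *The regret of the episode is at most*

$$
CH\sqrt{\iota Y}+C\iota B\,\frac{H^2(1+S(\kappa+\Delta))}{\kappa}\,Y+CB(1+\log B)Z.
$$

*Proof.* Let $w_h=\min\{W_h,\bar\Delta\}$. By (5), $W_h\le\Delta+u_h-\ell_h$. Thus $w_h=W_h$ on $\mathcal C$, and $W_h\le w_h+z_h$ everywhere. On $\mathcal C$ we have $w_h+c_h\le\overline Q_h-\underline Q_h$. So (7) implies (9) with

$$
g_h=7\theta P_hw_{h+1}+\sigma_h\sqrt{\frac{8\iota}{n_h\vee1}}+\frac{28HS\iota}{\theta(n_h\vee1)}+2P_hz_{h+1}.
$$

Write $F=F_1(s_1)$, which is finite. By Lemma B.2, the regret is at most $W_1(s_1)+D_1(s_1)\le F+Z$.

Let $\phi_h=J_h\Phi_h(w_h(s_h))$. Then $0\le\phi_h\le\lambda\bar B$, and $\Psi_h(w_h(s_h))=1+\phi_h/\lambda$ while exploring. By Lemma B.2, $\phi_h$ is dominated by the nonnegative supermartingale $J_hF_h(s_h)$. Hence

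$$
\mathbb E\phi_h\le F,\qquad\mathbb P[\max_h\phi_h\ge t]\le F/t.\tag{12}
$$

Applying Lemma E.2 at the first step where $\phi_h\ge t$ gives $\mathbb E\sum_hJ_{h+1}\sigma_h^2\mathbf 1\{\phi_h\ge t\}\le H^2F/t$. We integrate against $2t\,dt$ over $[0,\lambda\bar B]$, as in the proof of the Carleson embedding theorem, to obtain

$$
\mathbb E\sum_hJ_{h+1}\sigma_h^2\phi_h^2\le2H^2\lambda\bar BF.\tag{13}
$$

We now bound the contributions to $F$. Since $w\le\Phi_{h+1}(w)$ and $w\le\bar\Delta$, the first term of $g_h$ contributes at most

$$
7\theta\sum_h\Big(\mathbb E\phi_{h+1}+\frac{\bar\Delta}{\lambda}\mathbb E\phi_h\Big)\le7\theta H\,\frac{\kappa+\Delta}{\lambda}\,F=\frac F4.
$$

By Cauchy–Schwarz, Lemma E.2 and (13), the second term contributes at most

$$
\sqrt{8\iota Y}\Big(H+\sqrt{2H^2\bar BF/\lambda}\Big)\le H\sqrt{8\iota Y}+\frac F4+\frac{16H^2\iota\bar BY}{\lambda}.
$$

For the remaining terms we use $\Psi_h(w_h)\le\bar B$ and $\mathbb EX\le Z/\eta$. Altogether,

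$$
\frac F2\le H\sqrt{8\iota Y}+\iota\bar B\Big(\frac{16H^2}{\lambda}+\frac{28HS}{\theta}\Big)Y+\Big(2+\frac\lambda\eta\Big)\bar BZ.
$$

The claim follows from (11), $\lambda\ge\kappa/2$ and the definitions of $\theta$ and $\eta$. ∎

### B.4 Step Four: Summing over Episodes

*Proof of Theorem 4.2(ii).* If $B>K$, the claimed bound exceeds $HK$. We may therefore assume $\log B\le\iota$.

Let $Y_k$ and $Z_k$ be the quantities above for episode $k$. Each is the conditional mean of a variable in $[0,H]$. The variables underlying $Y_k$ sum to at most $HSA(2+\log K)$.

Every exploring arrival outside $\mathcal C$ causes a handover at that node. The variables underlying $Z_k$ thus sum to at most

$$
HS\sum_{0\le m<m_0}2H\sqrt{\frac{\iota}{m\vee1}}\le6H^2S\sqrt{\iota m_0}=\frac{12H^3S\iota}{\eta}.
$$

By Lemma E.3, with probability at least $1-2e^{-\iota}\ge1-\delta/2$,

$$
\sum_kY_k\le CHSA\iota,\qquad\sum_kZ_k\le CH^3S\iota^2/\kappa.
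$$

On the intersection with the good event, sum Lemma B.3 over $k$ and use $\sum_k\sqrt{Y_k}\le\sqrt{K\sum_kY_k}$. ∎

## Appendix C: Proof of the Lower Bound

**Construction.** Let $j=\lfloor\log_2(S-2)\rfloor$. The assumptions give $j\le L$, $L\ge H/5$ and $\Delta\le L/4$.

There are $2^j$ *ordinary* states $0,\dots,2^j-1$, with $s_1=0$. There is also an absorbing good state, and all other states are absorbing and bad. The reward is $1$ in the good state during the last $L$ steps and $0$ otherwise. An action at a step $h\le2L$ *pays* $v$ if it leads to the good state with probability $v/L$, and to a bad state otherwise. Its value is then $v$.

Let $c=(\Delta-\kappa)/L$ and $v_h=L/2+c\max\{L+1-h,0\}$. At ordinary states and steps $h\le2L$, the MDP $M_0$ is as follows.

- For $h<2L$, actions 2 and 3 move from $s$ to $2s$ and $2s+1$ modulo $2^j$.
- For $h>L$, actions $4,\dots,A$ are *arms* and pay $L/2-\Delta$.
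- All other actions pay $v_h$.

After step $2L$, ordinary states lead to a bad state. The baseline always plays action 1, so its value at ordinary states is $v_h$ for $h\le 2L$.

There are $N=L2^j(A-3)\ge HSA/60$ arms, all reachable. In $M_i$, for $i\in[N]$, arm $i$ pays $L/2+\Delta$ instead. Every member satisfies (3). The baseline is optimal in $M_0$, whereas $V^\star_1=v_1+\kappa$ in each $M_i$.

**Safe Policies Rarely Cross the Valley.** Set $G=(1+c/\kappa)^L$, so that $G\ge\Delta/\kappa\ge2$ and $G\ge B'/e$.

Fix a policy that is safe in $M_0$. Let $q$ be its probability of pulling an arm, $R$ its return, and $O_h$ the event that $s_h$ is ordinary. Put $\Lambda_h=\mathbb E_0[\mathbf 1_{O_h}(v_h-R)]$. For $h\le L$, constraint (1) gives $\Lambda_{h+1}\le\kappa\,\mathbb P_0[O_{h+1}]$. Therefore

$$
\Lambda_h=c\,\mathbb P_0[O_{h+1}]+\Lambda_{h+1}\ge(1+c/\kappa)\Lambda_{h+1}.
$$

Since $\Lambda_{L+1}=\Delta q$, the policy's regret in $M_0$ is

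$$\Lambda_1\ge G\Delta q.\tag{14}$$

Its value in $M_i$ is at most $v_1-\Lambda_1+2\Delta q\le v_1$, so its regret there is at least $\kappa$.

**The Additive Term.** Set $R_0=NL^2G/(128\Delta)$. Modify the algorithm so that it switches permanently to the baseline just before executing a policy that is unsafe in $M_0$, or that would raise its regret in $M_0$ above $R_0$.

By (14), the modified algorithm pulls at most $R_0/(G\Delta)$ arms in expectation. Some arm $i$ is therefore pulled at most $L^2/(128\Delta^2)$ times in expectation under $M_0$.

For $x\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12-x)\|\mathrm{Ber}(\frac12+x))\le16x^2$. Taking $x=\Delta/L$, the chain rule bounds the divergence between the modified runs on $M_0$ and $M_i$ by $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Suppose the original algorithm has $\mathbb P_0[\mathrm{Reg}(K)>R_0]<1/4$. By (2), no switch occurs with probability at least $1/2$ in $M_0$, and hence with probability at least $1/4$ in $M_i$. On this event the original algorithm has regret at least $\kappa K$ in $M_i$. In either case, the expected regret on some member is at least $\min\{R_0,\kappa K\}/4$.

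**The Leading Term.** Add to the family the MDPs built in the same way, but with arms paying $v_1$ in $M_0'$ and arm $i$ paying $v_1+d$ in $M_i'$, where

$$d=\min\{\kappa,(L/12)\sqrt{N/K}\}.$$

Since $v_1+d\le L/2+\Delta$, these MDPs satisfy (3). If $N\le4$, then $\sqrt{H^3SAK}\le C\sqrt K$, and the argument below will use just two arms, so we first note that $N\ge2$ unless $L=1$, $S=3$ and $A=4$. In that single case, we also make actions 2 and 3 at step $2L$ arms of the new MDPs. Thus we may assume that they have $N\ge2$ arms.

Some arm $i$ is pulled $U_i$ times with $\mathbb E_0'U_i\le K/N\le K/2$. All success probabilities lie in $[1/2,3/4]$, so the divergence between the runs on $M_0'$ and $M_i'$ is at most $(16d^2/L^2)K/N\le1/8$. Hence $\mathbb E_i'U_i\le3K/4$. Every episode without a pull of arm $i$ loses at least $d$ in $M_i'$, so the expected regret is at least $dK/4$.

Combining the two terms proves the regret bound. Finally, let $x=\Delta/\kappa$. Then $B'\ge(1+x/H)^L\ge B^{1/5}$. If $x^2\le H\le5L$, then $\log B'\ge x-x^2/(2L)\ge x-3$. ∎

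## Appendix D: Algorithm Design and Analysis of ProbeMix

Averaging a policy over its internal memory preserves its trajectory law and its safety. In the definition of $p(\mathcal C)$, we may therefore use policies that depend only on the observed history $x=(s_1,a_1,\dots,s_h)$. The maximum is then attained by compactness.

### D.1 Algorithm Design

A *probe* of $(h,s,a)$ plays $a$ at $(h,s)$ and then hands over. Let $\hat P$ and $\hat Q^b$ be the empirical kernel and mean return of the probes. Set $m_1=\lceil16H^4S\iota/\xi^2\rceil$.

Let $\mathcal C$ be the set of nodes at which every action has been probed at least $m_1$ times. A transition $(h,s,a,s')$ is *frequent* if it has occurred in at least $m_1$ probes. On $\mathcal C$, estimate the one-step loss $\Gamma_h(s,a)=V^b_h(s)-Q^b_h(s,a)$ by

$$\hat\Gamma_h(s,a)=\sum_{a'}\pi^b_h(a'|s)\hat Q^b_h(s,a')-\hat Q^b_h(s,a).$$

For $\pi\in\Pi(\mathcal C)$, set $\hat\Lambda^\pi(x)=0$ if $x$ has left $\mathcal C$ or has ended. Otherwise set

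$$
\hat\Lambda^\pi(x)=\sum_a\pi(a|x)\Big[\hat\Gamma_h(s_h,a)+\sum_{s'}\hat P_h(s'|s_h,a)\hat\Lambda^\pi(x,a,s')\Big].\tag{15}
$$

Let $R^\pi(h,s)$ be the probability of reaching $(h,s)$ using only frequent transitions out of nodes of $\mathcal C$. Let $\hat R^\pi(h,s)$ be the same quantity under $\hat P$.

> **Algorithm 2: ProbeMix**
>
> **Odd episodes.** Draw $(h,s,a)$ uniformly. Choose $\pi\in\Pi(\mathcal C)$ to maximize $\hat R^\pi(h,s)$ subject to $\hat\Lambda^\pi(x)\le\kappa-2\xi$ for all $x$. Execute $\pi$, except that at $(h,s)$ the agent probes $a$ with probability $\xi/H$.
>
> **Even episodes.** Execute the policy in $\Pi(\mathcal C)$ that minimizes (15) by backward induction.

The baseline has $\hat\Lambda=0$, so the constrained problem is feasible.

### D.2 Theoretical Analysis

*Proof of Theorem 5.1(a).* Let $\mathcal C$ attain $T(2\varepsilon)$, and write $p=p(\mathcal C)\le\varepsilon/H$. Form $M'$ by changing the nodes outside $\mathcal C$. At such a node, every action gives reward $q=V^b_h(s)/(H-h+1)$. It leads to the rewarding absorbing state with probability $q$, and to the other absorbing state otherwise. Every policy then has value $V^b_h(s)$ at that node, so the baseline has the same values in $M$ and $M'$.

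Let $\pi$ be safe in $M'$, and let $\pi'\in\Pi(\mathcal C)$ follow $\pi$ until it leaves $\mathcal C$. Before leaving, the conditional values of $\pi'$ in $M$ equal those of $\pi$ in $M'$. So $\pi'$ is safe in $M$, and $\pi$ leaves $\mathcal C$ with probability at most $p$. In $M$ it follows that

$$V_1^\pi\le V^\star_{\mathcal C}+Hp<V_1^\star-\varepsilon.$$

Let $t=\min\{K,\lfloor1/(4p)\rfloor\}$. In $M'$, with probability at least $3/4-tp\ge1/2$, the first $t$ policies are safe in $M'$ and none of their trajectories leaves $\mathcal C$. The two MDPs agree on $\mathcal C$, so this event has the same probability in $M$. ∎

*Proof of Theorem 5.1(b).* With probability at least $1-\delta/2$, the analogues of (G1) and (G3) hold for the probes of every triple. We work on this event.

**Accuracy.** On $\mathcal C$ we have $|\hat\Gamma-\Gamma|\le2H\sqrt{\iota/m_1}$ and, by Pinsker's inequality, $\|\hat P-P\|_1\le2\sqrt{S\iota/m_1}$.

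Let $\Lambda^\pi(x)$ be $V^b_h(s_h)$ minus the conditional value of $\pi$. It satisfies (15) without hats, and $|\Lambda^\pi|\le H$. Backward induction gives

$$
|\hat\Lambda^\pi(x)-\Lambda^\pi(x)|\le4H^2\sqrt{S\iota/m_1}\le\xi.\tag{16}
$$

For a frequent transition, (G1) and Lemma E.1 give $|\sqrt{P/\hat P}-1|\le\sqrt{2S\iota/m_1}\le1/(4H)$. Multiplying along paths yields

$$
\hat R^\pi/2\le R^\pi\le2\hat R^\pi.\tag{17}
$$

**Safety.** In odd episodes, (16) gives $\Lambda^\pi\le\kappa-\xi$. The possible probe changes a conditional value by at most $\xi$, and after a probe the loss is zero.

In even episodes $\hat\Lambda\le0$ everywhere, so the policy is safe. By (16), its value is at least $V^\star_{\mathcal C}-2\xi$.

**Progress.** Let $\pi^\circ$ attain $p(\mathcal C)$, and let it follow $\pi^b$ on histories of probability zero. Then $\hat\Lambda^{\pi^\circ}\le\kappa+\xi$ everywhere.

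We modify $\pi^\circ$ backward in time. At a history $x$, let $y$ be the estimated loss of one step of $\pi^\circ$ followed by the modified policy. If $y>\kappa-2\xi$, hand over with probability $1-(\kappa-2\xi)/y$. The estimated loss at $x$ becomes $\min\{y,\kappa-2\xi\}$.

By induction $y\le\hat\Lambda^{\pi^\circ}(x)$, so each handover probability is at most $3\xi/\kappa\le1/(2H)$. After averaging over its memory, the modified policy is feasible for Algorithm 2. It gives every path at least half its original probability. By (17), the policy planned for any target $(h,s)$ therefore satisfies $R^\pi(h,s)\ge R^{\pi^\circ}(h,s)/8$.

Call a probe *useful* if its transition is not yet frequent, and let $\omega(h,s,a)$ be the probability of this. Outside $\mathcal C$ we have $\max_a\omega(h,s,a)=1$. A trajectory that leaves $\mathcal C$ has a first step whose node is outside $\mathcal C$ or whose transition is not frequent. Hence

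$$
p(\mathcal C)\le\sum_{h,s}R^{\pi^\circ}(h,s)\max_a\omega(h,s,a).
$$

An odd episode thus contains a useful probe with probability at least $\xi\,p(\mathcal C)/(8H^2SA)$.

There are at most $HS^2Am_1$ useful probes in total. By Lemma E.3, with probability at least $1-\delta/2$, their conditional probabilities sum to at most $2HS^2Am_1+2\iota$. While $V^\star_{\mathcal C}<V_1^\star-\varepsilon$, we have $p(\mathcal C)\ge1/T(\varepsilon)$. This can therefore last for at most $C\iota H^7S^4A^2\xi^{-3}T(\varepsilon)$ episodes.

The set $\mathcal C$ only grows, and $V^\star_{\mathcal C}$ is nondecreasing in $\mathcal C$. Every later even episode thus has value at least $V_1^\star-\varepsilon-2\xi\ge V_1^\star-2\varepsilon$. ∎

*Proof of Theorem 5.1(c).* Fix $\mathcal C$. Let $\underline V_h(s)\ge V^b_h(s)$ be the optimal value over $\Pi(\mathcal C)$ when starting from $(h,s)$, and let the retreat policy attain it. Propose the actions of an optimal policy of $M$, with $\lambda=\kappa$ and tolls $c_h=\underline V_h-r_h-P_h\underline V_{h+1}\ge0$.

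This hazard mixture lies in $\Pi(\mathcal C)$ and is safe by Lemma B.2(i). The functions $w_h=V^\star_h-\underline V_h$ take values in $[0,\Delta]$ and satisfy (9) with $g_h=0$. Lemma B.2(ii) gives

$$V_1^\star-V^\star_{\mathcal C}\le\kappa B\,\mathbb EX\le\kappa B\,p(\mathcal C),$$

which proves the claim. ∎

## Appendix E: Technical Lemmas

The following facts are standard, and we include their proofs for completeness.

**Lemma E.1.** *If $\mathrm{KL}(p\|p')\le\alpha$, then $\|\sqrt p-\sqrt{p'}\|_2^2\le\alpha$. Moreover, for $f$ with values in $[0,H]$ and $\theta\in(0,1]$,*

$$
|pf-p'f|\le\theta\min\{pf,p'f\}+2H\alpha/\theta,\qquad|\mathrm{sd}_p(f)-\mathrm{sd}_{p'}(f)|\le H\sqrt\alpha.
$$

*Proof.* The first claim follows from $-\log x\ge2(1-\sqrt x)$. The triangle inequality in $\ell_2$ then gives $|\sqrt{pf}-\sqrt{p'f}|\le\sqrt{H\alpha}$. Thus $|pf-p'f|\le2\sqrt{H\alpha\min\{pf,p'f\}}+H\alpha$, and AM–GM gives the second claim. For the third, apply the triangle inequality to $\mathrm{sd}_p(f)=\min_{t\in[0,H]}\|\sqrt p\,(f-t)\|_2$. ∎

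**Lemma E.2.** *For every policy and every $h$, we have $\mathbb E[\sum_{j\ge h}\sigma_j^2(s_j,a_j)\mid\mathcal H_h]\le H^2$.*

*Proof.* The function $\psi(v)=v(2H-v)$ increases from $0$ to $H^2$ on $[0,H]$. Since $P_jV^\star_{j+1}\le V^\star_j$,

$$P_j\psi(V^\star_{j+1})=\psi(P_jV^\star_{j+1})-\sigma_j^2\le\psi(V^\star_j)-\sigma_j^2.$$

Summing over $j\ge h$ proves the claim. ∎

**Lemma E.3.** *Let $U_1,\dots,U_K\in[0,R]$ be adapted to a filtration, and let $\mu_k$ be the mean of $U_k$ given the past. With probability at least $1-e^{-\iota}$, we have $\sum_k\mu_k\le2\sum_kU_k+2R\iota$.*

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\big(\sum_k(\mu_k/2-U_k)/R\big)$ has mean at most one. Apply Markov's inequality. ∎
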